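\documentclass[11pt,letterpaper]{article}
\usepackage{times,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Competitive Equilibria with Few Distinct Budgets:\\ Tight Bounds on Approximating Pareto Optimal Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every Pareto optimal allocation of divisible items among $n$ additive agents is a competitive equilibrium, provided each agent may have her own budget of tokens. We ask what can be guaranteed when only $k$ different budgets may be handed out. We show that the worst-case factor by which some agent falls short of her intended value is $I(n^{1/k})$, up to a factor $(2k)^{\pm O(1/k)}$. Here $I(s)=s^{s/(s-1)}/e$ is the identric mean of $1$ and $s$. This gives $\Theta(n^{1/k})$ for all $n$ and $k$, and the exact leading constant whenever $k\to\infty$. The same bounds hold for the Rawlsian max-min objective. For any given list of positive budgets, a greedy algorithm finds the best Fisher equilibrium in polynomial time. Social welfare is much less demanding: for $k\ge2$ its worst-case loss is $\Theta(1+(\log n)/k)$.
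\end{abstract}

\section{Introduction}

A planner wants to divide divisible items among $n$ agents with additive valuations. She distributes tokens, posts anonymous prices, and lets the agents shop. How finely must she discriminate between the agents when she distributes the tokens?

Earlier work treats the two extremes, and some related restrictions:
\begin{enumerate}
\item \emph{One budget.} This is the competitive equilibrium from equal incomes studied by Varian \cite{Var74}. It guarantees each agent a $1/n$ fraction of her value in any other allocation, and in general no more. Bertsimas, Farias and Trichakis \cite{BFT11} bound its loss in social welfare.
\item \emph{A budget for each agent.} Andelman, Feldman, Fiat and Mansour \cite{AFFM21} show how to compute prices and budgets supporting any Pareto optimal allocation, including the max-min allocation. This is a form of the second welfare theorem \cite{Arr51,Deb51}; see also \cite[Appendix B.3]{BKV18}, and \cite{BNT17} for indivisible items. They close by suggesting that the diversity of the budgets be parameterized and bounded. That suggestion is our starting point.
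\item \emph{Other instruments.} Peysakhovich, Kroer and Usunier \cite{PKU22} steer Fisher markets with taxes and subsidies. Tokarski \cite{Tok26} considers one budget per exogenous group when values are private. Jin and Li \cite{JL26} bound the revenue lost by a seller who may use only a few distinct prices.
\end{enumerate}

We measure diversity by the \emph{number of distinct budgets}. The planner sorts the agents into $k$ classes and announces one budget per class. We know of no earlier analysis of this restriction for $1<k<n$. Let $\Lambda(n,k)$ be the least factor within which she can match every agent's value in a Pareto optimal target, in the worst case over markets and targets.

\vspace{0.1in}
\noindent{\bf Main result:} For divisible items and positive additive valuations, and for all $n,k\ge1$,
\[
(13k)^{-8/k}\,I(n^{1/k})\;\le\;\Lambda(n,k)\;\le\;(15k)^{1/k}\,I(n^{1/k}),
\qquad I(s)=\frac{s^{s/(s-1)}}{e}.
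\]
The budgets achieving the upper bound form a geometric progression that depends only on $n$ and $k$. The lower bound holds even if the budgets are tailored to the market.
\vspace{0.1in}

For instance, with $\lceil\log_2 n\rceil$ budgets, the fraction of her target that can be promised to every agent tends to $e/4\approx 0.68$.

A toy example shows where $n^{1/k}$ comes from.
\begin{itemize}
\item There is one item, and there are three groups of $1$, $q$ and $q^2$ agents. The target splits a third of the item evenly within each group.
\item Suppose everyone gets more than $3/q$ times her target. The lone agent then has more than $1/q$ of the item. The poorest agent of the second group has a share in $(1/q^2,1/q]$, and the poorest of the third has at most $1/q^2$. Shares are proportional to budgets, so three budgets are in use.
\end{itemize}
Two budgets therefore lose a factor $\Omega(\sqrt n)$.

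A single item is not the worst case, however. With one item and $k=\Theta(\log n)$, the loss is asymptotically at most the logarithmic mean $(s-1)/\ln s$ of $1$ and $s=n^{1/k}$, which is strictly smaller than $I(s)$. With many items, rounding errors can feed on each other. An agent moved to a higher class bids up her neighbor's item, which forces the neighbor into a higher class, and so on. The identric mean is the threshold at which this chain reaction can be stopped.

The identric mean is known in apportionment as the rounding threshold that minimizes relative entropy \cite{Agn08,LV08}, and we borrow that fact. What is new is that such rounding can be carried out in equilibrium, and that no choice of budgets is asymptotically better.

\subsection{Roadmap}

Section~\ref{sec:model} defines the problem. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:maxmin} treats max-min allocations and computation, Section~\ref{sec:welfare} treats social welfare, and Section~\ref{sec:discussion} lists open problems.

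\section{Model and Problem}\label{sec:model}

There are $n$ agents and $m$ divisible items, and agent $i$ has value $v_{i,j}>0$ for item $j$. An allocation $x$ satisfies $x_{i,j}\ge0$ and $\sum_i x_{i,j}\le1$, and gives agent $i$ the value $v_i(x_i)=\sum_j v_{i,j}x_{i,j}$. Let $U$ be the set of vectors $(v_i(x_i))_i$ over all allocations. It is convex and compact.

Following \cite{AFFM21}, an allocation $x$, prices $p\ge0$ and budgets $b\ge0$ form a \emph{competitive equilibrium} if each $x_i$ maximizes $v_i$ over $\{z\in[0,1]^m: p\cdot z\le b_i\}$. It is a \emph{Fisher equilibrium} if, in addition, prices and budgets are positive, all items are sold out, and $x_i$ remains optimal without the constraint $z\le1$. Our upper bounds use only Fisher equilibria, and our lower bounds apply to all competitive equilibria. So the bounds hold under either notion.

We use the theorem of Eisenberg and Gale \cite{EG59}. For every $b>0$ a Fisher equilibrium exists, its prices are unique, and its value vector $u(b)$ is the unique maximizer of $\sum_i b_i\ln u_i$ over $U$. Equivalently, $u(b)$ is the only positive $u\in U$ such that
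\begin{equation}\label{eq:pf}
\sum_i b_i\frac{u'_i}{u_i}\le\sum_i b_i\qquad\text{for all }u'\in U.
\end{equation}

\subsection{Main problem}

\begin{definition}
Fix a Pareto optimal target $y$, and let $\tau_i=v_i(y_i)$. The \emph{loss} of an allocation $x$ is $\max_i\tau_i/v_i(x_i)$, where $0/0=0$. An equilibrium has \emph{$k$ classes} if its budgets take at most $k$ values. We let $\Lambda(n,k)$ be the supremum, over all $n$-agent markets and targets, of the infimum of the loss over equilibria with $k$ classes.
\end{definition}

The loss is always at least $1$, since $y$ is Pareto optimal.

Put $I(1)=1$. For $\sigma>0$,
\begin{equation}\label{eq:I}
1+\ln I(e^\sigma)=\frac{\sigma}{1-e^{-\sigma}}=\sigma+\frac{\sigma}{e^\sigma-1}.
\end{equation}
Thus $I$ is continuous and strictly increasing on $[1,\infty)$, while $I(s)/s$ decreases from $1$ to $1/e$. In particular, $s/e\le I(s)\le s$, and $I(\theta s)\le\theta I(s)$ for $\theta\ge1$.

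\begin{theorem}\label{thm:main}
For all $n,k\ge1$, \ $(13k)^{-8/k}I(n^{1/k})\le\Lambda(n,k)\le(15k)^{1/k}I(n^{1/k})$.
\end{theorem}

Both error factors lie between positive constants and tend to $1$ as $k\to\infty$. Since $\Lambda$ is nonincreasing in $k$, we get the following.

\begin{corollary}
\begin{enumerate}
\item $\Lambda(n,k)=\Theta(n^{1/k})$, uniformly in $n$ and $k$.
\item If $k\to\infty$ and $k=o(\log n)$, then $\Lambda(n,k)=(1/e+o(1))\,n^{1/k}$.
\item Fix $r>1$ and let $I(s)=r$. As $n\to\infty$, the least $k$ with $\Lambda(n,k)\le r$ is $(1+o(1))\log_s n$.
\end{enumerate}
\end{corollary}

\section{Budgets that Approximate an Arbitrary Pareto Optimal Allocation}\label{sec:upper}

\subsection{Overview}

The budgets that support $y$ exactly may be arbitrarily far apart. We first give up an $\epsilon$ fraction of each agent's value in order to bring them into the range $[1,n/\epsilon]$.

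It remains to round them to a geometric progression. Rounding changes the prices, and hence the budget that each agent needs. We handle this with a potential function. At its minimum, every budget is the correct rounding of what the agent needs at the \emph{resulting} prices.

\subsection{Bounding the range of the budgets}

The next proof reads a Nash bargaining solution as a Fisher equilibrium, an idea we take from Vazirani \cite{Vaz12}.

\begin{lemma}\label{lem:range}
For every $\epsilon\in(0,1)$ there are budgets $b^*$ with $b^*_i\ge1$ for all $i$, $\sum_i b^*_i\le n/\epsilon$, and $u(b^*)\ge(1-\epsilon)\tau$.
\end{lemma}

\begin{proof}
Let $u$ maximize $\sum_i\ln(u_i-(1-\epsilon)\tau_i)$ over the points of $U$ at which all terms are defined. Such points exist, as $U$ is convex and contains both $\tau$ and a positive vector. Put $g_i=u_i-(1-\epsilon)\tau_i$ and $b_i^*=u_i/g_i\ge1$.

Optimality gives $\sum_i(u'_i-u_i)/g_i\le0$ for all $u'\in U$. This is \eqref{eq:pf} for $b^*$, so $u=u(b^*)$. Taking $u'=\tau$ and using $\tau_i-u_i=\epsilon\tau_i-g_i$ gives $\sum_i\tau_i/g_i\le n/\epsilon$. Hence $\sum_i b^*_i=n+(1-\epsilon)\sum_i\tau_i/g_i\le n/\epsilon$.
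\end{proof}

\subsection{Rounding in equilibrium}

Let $u^*=u(b^*)$. For budgets $b>0$ define
\[
c_i(b)=\frac{b_iu_i^*}{u_i(b)},\qquad D(b)=\sum_i b_i\ln\frac{u_i(b)}{u_i^*}=\sum_i b_i\ln\frac{b_i}{c_i(b)}.
\]
So $c_i(b)$ is the cost of the value $u^*_i$ at agent $i$'s equilibrium value per token. Let $d(\beta,c)=\beta\ln(\beta/c)-\beta+c$ be the relative entropy. It is nonnegative, homogeneous of degree one, convex in $\beta$, and strictly increasing in $c$ for $c\ge\beta$. Direct calculation shows that for $s>1$,
\begin{equation}\label{eq:threshold}
d(s\beta,c)-d(\beta,c)=(s-1)\,\beta\,\ln\frac{\beta I(s)}{c}.
\end{equation}

\begin{lemma}\label{lem:potential}
Let $b,b'>0$ and $c=c(b)$. Then $\sum_i d(b_i,c_i)\le D(b)$, and
\[
D(b')-D(b)\le\sum_i\bigl(d(b'_i,c_i)-d(b_i,c_i)\bigr).
\]
\end{lemma}

\begin{proof}
Inequality \eqref{eq:pf} with $u'=u^*$ says $\sum_i c_i\le\sum_i b_i$, which gives the first claim. For the second, write $u=u(b)$ and $u'=u(b')$. By $\ln t\le t-1$ and \eqref{eq:pf},
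\[
D(b')=\sum_i b'_i\ln\frac{b'_i}{c_i}+\sum_i b'_i\ln\frac{b_iu'_i}{b'_iu_i}
\le\sum_i b'_i\ln\frac{b'_i}{c_i}+\sum_i b_i-\sum_i b'_i .
\]
Now subtract $D(b)=\sum_i b_i\ln(b_i/c_i)$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $\epsilon\in(0,1)$ and $s>1$ satisfy $s^{k-1}I(s)\ge n/\epsilon$, and let $B=\{1,s,\dots,s^{k-1}\}$. For every market and target there is $b\in B^n$ whose Fisher equilibrium has loss at most $I(s)/(1-\epsilon)$.
\end{proposition}

\begin{proof}
Write $I=I(s)$ and $\kappa=d(1/I,1)>0$. By \eqref{eq:threshold}, also $d(s/I,1)=\kappa$.

Each $b^*_i$ lies in $[1,s^{k-1}I]$, so there is $b'_i\in B$ with $b'_i/b^*_i\in[1/I,s/I]$. By convexity and homogeneity, $d(b'_i,b^*_i)\le\kappa b_i^*$. Since $D(b^*)=0$ and $c(b^*)=b^*$, Lemma~\ref{lem:potential} gives $D(b')\le\kappa n/\epsilon$.

Let $b$ minimize $D$ over $B^n$, and let $c=c(b)$. Suppose that $c_i>Ib_i$ for some $i$. If $b_i<s^{k-1}$, then replacing $b_i$ by $sb_i$ strictly decreases $D$, by \eqref{eq:threshold} and Lemma~\ref{lem:potential}. If $b_i=s^{k-1}$, then
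\[
D(b)\ge d(b_i,c_i)>d(b_i,Ib_i)=\kappa Is^{k-1}\ge\kappa n/\epsilon\ge D(b').
\]
Both cases contradict minimality. Hence $u_i(b)=u_i^*b_i/c_i\ge(1-\epsilon)\tau_i/I$ for every $i$.
\end{proof}

Take $\epsilon=1/(k+1)$ and $s=(e(k+1)n)^{1/k}$, so that $s^{k-1}I(s)\ge s^k/e=n/\epsilon$. Then
\[
\Lambda(n,k)\le(1+1/k)\,I(s)\le\bigl(e^2(k+1)\bigr)^{1/k}I(n^{1/k})\le(15k)^{1/k}I(n^{1/k}).
\]
This is the upper bound of Theorem~\ref{thm:main}.

\medskip\noindent{\bf Remark (one item):} Let $m=1$, $k\ge2$ and $s=(nk)^{1/(k-1)}$. We use the standard device of a randomly shifted grid. Round each number $\max\{y_i,1/(nk)\}$ up to the grid $\{s^{j+\theta}:j\in\mathbb Z\}$, with $\theta$ uniform in $[0,1)$, and use the results as budgets. They lie in $[1/(nk),s)$, which contains $k$ grid points. The loss is at most their sum, whose expectation is at most $(1+1/k)(s-1)/\ln s$.

\section{A Market that Needs Many Budgets}\label{sec:lower}

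Throughout this section, $a=k+2$. We prove the following.

\begin{proposition}\label{prop:lower}
Let $n>256a^8$ and $s=(n/(256a^8))^{1/k}$. There is a market with $n$ agents, and a Pareto optimal target giving everyone positive value, such that every competitive equilibrium with $k$ classes has loss greater than $e^{-6/a}I(s)$.
\end{proposition}

This implies the lower bound of Theorem~\ref{thm:main}. Indeed, $I(s)\ge(256a^8)^{-1/k}I(n^{1/k})$ and $256e^6a^8\le(13k)^8$. When $n\le256a^8$, the claimed lower bound is at most $1$ and there is nothing to prove.

\subsection{Overview}

We place agents on a line. Each is meant to get her own item, but is also willing to buy later items. The sizes of the items follow a sawtooth pattern with $k+1$ teeth.

Given the budgets in use, we call a cost $z$ a \emph{barrier} if, on a logarithmic average, agents whose targets cost less than $z$ are forced to hold more tokens than their targets cost. The proof has two parts.
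\begin{itemize}
\item With only $k$ budgets, barriers cannot be far apart (Lemma~\ref{lem:gap}). This is where the identric mean appears.
\item Within a tooth, costs can fall below a barrier only if the surplus tokens flow on to the next tooth. Either way, the next tooth starts at a much higher cost (Lemma~\ref{lem:climb}).
\end{itemize}
Every tooth therefore reaches a new barrier, associated with a higher budget. This gives $k+1$ different budgets.

\subsection{The market}

Let $T=a^2$ and $N=\lfloor n/(2k+2)\rfloor$. Then $N\ge n/(4a)=64a^7s^k$. The items are the pairs $(h,t)$ with $1\le h\le k+1$ and $T\le t\le N$, ordered lexicographically. We call $h$ the \emph{tooth} and $t$ the \emph{position}. The items have \emph{sizes} defined by
\[
w_{1,T}=1,\qquad w_{h,t}=w_{h,T}\,(T/t)^a,\qquad w_{h+1,T}=N\,w_{h,N}.
\]
The sum $P_t=\sum_{j\ge0}(1+j/t)^{-a}$ is increasing in $t$, and comparison with an integral gives $P_t\le1+t/(a-1)$. In particular $P_T\le2a$. Also $w_{h+1,T}/w_{h,T}=N(T/N)^a\le1/2$. Hence
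\begin{equation}\label{eq:tail}
\sum_{j\ge(h,T)}w_j\le4a\,w_{h,T}.
\end{equation}

Define $\delta$ by $(1+\delta)/(1-\delta)=e^{1/a}$. Let $W$ be the total size of the items, and choose $\eta>0$ with $\eta W<\delta\min_j w_j/n^2$. There are two kinds of agents.
\begin{itemize}
\item Each item $i$ has one \emph{buyer}, also called $i$. She values item $j$ at $w_j$ if $j\ge i$, and at $\eta w_j$ if $j<i$.
\item The remaining agents, at least $n/2$ of them, are \emph{guards}. Each guard is attached to one item, and each item has at least one guard. A guard values item $j$ at $w_j$ if she is attached to it, and at $\eta w_j$ otherwise.
\end{itemize}
The target gives a $1-\delta$ fraction of each item to its buyer and splits the rest evenly among its guards. It maximizes social welfare, so it is Pareto optimal.

Set
\[
\rho=I(s),\qquad \mu=e^{5/a},\qquad r=\rho/\mu .
\]
For the rest of the section, assume for contradiction that $(x,p,b)$ is a competitive equilibrium with $k$ classes and loss at most $e^{-1/a}r=e^{-6/a}I(s)$. Then $1<r<s\le n$.

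For a buyer $i$, let $\pi_i=\min_j p_j/v_{i,j}$ and $c_i=(1+\delta)\pi_iw_i$. Since $v_{i,j}$ is nonincreasing in $i$, the sequence $\pi_i$ is nondecreasing. The \emph{run} $R(i)$ is the set of buyers $i'\ge i$ with $\pi_{i'}=\pi_i$. It is an interval starting at $i$.

\begin{lemma}\label{lem:run}
For every buyer $i$, we have $0<c_i\le rb_i$ and $\sum_{\ell\in R(i)}b_\ell\le\sum_{\ell\in R(i)}c_\ell$.
\end{lemma}

\begin{proof}
A guard of item $j$ has target value at least $\delta w_j/n$, so she obtains at least $\delta w_j/n^2>\eta W$. She must therefore hold some of item $j$. Consequently no buyer holds a whole item. It follows that all prices are positive, and that each buyer $i$ spends her entire budget, and only on items with $p_j=\pi_iv_{i,j}$. Her value is $b_i/\pi_i$. It is at least $(1-\delta)w_ie^{1/a}/r$, which gives $c_i\le rb_i$.

Let $i'$ be the last buyer of $R(i)$. No member of $R(i)$ buys an item $j>i'$. Otherwise $p_j=\pi_iw_j$, and the buyer following $i'$ would belong to the run. An item $j\in R(i)$ bought by a member costs at most $\pi_iw_j$, and an item $j<i$ bought by a member costs $\pi_i\eta w_j$. So the run spends at most $\pi_i(\sum_{j\in R(i)}w_j+\eta W)$. This is at most $\sum_{j\in R(i)}c_j$, as $\eta W\le\delta w_i$.
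\end{proof}

\subsection{Barriers are not far apart}

Call the distinct budgets of the buyers \emph{levels}. They are positive, and there are at most $k$ of them. Let $Z$ be $r$ times the top level. For $0<z\le Z$, let $f(z)$ be the least level $\beta$ with $z\le r\beta$. The function $f$ is nondecreasing, and Lemma~\ref{lem:run} gives $c_i\le Z$ and $b_i\ge f(c_i)$.

\begin{definition}
A number $z\in(0,Z]$ is a \emph{barrier} if $\int_{z'}^z f(u)\,\frac{du}{u}\ge\mu(z-z')$ for all $0<z'<z$.
\end{definition}

Let $\Psi$ be an antiderivative of $f(u)/u-\mu$ on $(0,Z]$. Then $z$ is a barrier exactly when it maximizes $\Psi$ on $(0,z]$. The set of barriers is therefore closed in $(0,Z]$. It contains all sufficiently small positive numbers, since $\Psi$ is increasing near $0$. Moreover,
\begin{equation}\label{eq:barrier}
\text{if $z$ is a barrier, then $f(z)\ge\mu z$ and every point of $[z,f(z)/\mu]$ is a barrier.}
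\end{equation}
The first claim follows by letting $z'\to z$. The second holds because $\Psi$ is nondecreasing on that interval.

\begin{lemma}\label{lem:gap}
Let $\beta$ be a level such that $\beta/\mu$ is a barrier. If $rs^{k-1}\beta<X\le Z$, then $(\beta/\mu,X]$ contains a barrier.
\end{lemma}

\begin{proof}
Suppose not, and let $z_0=\beta/\mu$. Then $\Psi\le\Psi(z_0)$ on $[z_0,X]$, since otherwise a maximizer of $\Psi$ on this interval would be a barrier.

Let $z_1<\dots<z_{q-1}$ be the numbers $r\gamma<X$, where $\gamma\ge\beta$ ranges over the levels, and let $z_q=X$. Then $z_1=r\beta=\rho z_0$. Also $2\le q\le k$, because $X\le Z$ excludes the top level from the list. On $(z_{j-1},z_j]$ we have $rf\ge z_j$. For $j=1$ this follows from \eqref{eq:barrier}, and for $j\ge2$ from the definition of $f$. Put
\[
\sigma_j=\ln\frac{z_j}{z_{j-1}},\qquad g_j=\frac1{z_j}\Bigl(z_1+\sum_{\ell=1}^jz_\ell\sigma_\ell\Bigr),\qquad\Gamma=1+\ln\rho .
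\]
Then $g_1=\Gamma$, and $g_j=g_{j-1}e^{-\sigma_j}+\sigma_j$ for $j\ge2$. Multiplying $\Psi(z)\le\Psi(z_0)$ by $r$ gives $z_1+r\int_{z_0}^zf(u)\,du/u\le\rho z$, and hence
\begin{equation}\label{eq:g}
g_j-\ln(z_j/z)\le\rho z/z_j\qquad\text{for }z\in[z_{j-1},z_j].
\end{equation}

We show by induction that $g_j\le\Gamma$. If $\sigma_j\ge\ln\rho$, take $z=z_j/\rho$ in \eqref{eq:g}. Otherwise use $g_j\le\Gamma e^{-\sigma_j}+\sigma_j$. The right side is convex in $\sigma_j$. It equals $\Gamma$ at $0$, and at $\ln\rho$ it equals $\Gamma/\rho+\ln\rho\le\Gamma$. So it is at most $\Gamma$ in between.

Let $\varphi(\sigma)=\sigma-\Gamma(1-e^{-\sigma})$, a convex function. For $j\ge2$,
\[
g_j-g_{j-1}=\sigma_j-g_{j-1}(1-e^{-\sigma_j})\ge\varphi(\sigma_j).
\]
Let $\bar\sigma>0$ be the average of $\sigma_2,\dots,\sigma_q$. Summing and applying Jensen's inequality gives $(q-1)\varphi(\bar\sigma)\le g_q-g_1\le0$. By \eqref{eq:I}, this says $I(e^{\bar\sigma})\le\rho=I(s)$, so $e^{\bar\sigma}\le s$. Thus $X=z_1e^{(q-1)\bar\sigma}\le r\beta s^{k-1}$, a contradiction.
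\end{proof}

\subsection{Passing from one tooth to the next}

Write $C_h=c_{h,T}$ for the cost at the start of tooth $h$.

\begin{lemma}\label{lem:climb}
If $h\le k$ and $z\le C_h$ is a barrier, then $C_{h+1}\ge Nz/(16a^6)$.
\end{lemma}

\begin{proof}
We index the buyers of tooth $h$ by position alone. Let $t$ be the last position with $c_t\ge z$. If $t=N$, then $C_{h+1}\ge Nc_N\ge Nz$, since $\pi$ is nondecreasing. So assume $t<N$.

As $t\ge a^2$, we have $z>c_{t+1}\ge c_t(1+1/t)^{-a}\ge e^{-1/a}c_t$. By \eqref{eq:barrier}, $f(u)/u\ge\mu z/c_t\ge e^{4/a}$ on $[z,c_t]$. Combining this with the fact that $z$ is a barrier,
\begin{equation}\label{eq:near}
\int_{z'}^{c_t}f(u)\,\frac{du}u\ge e^{4/a}(c_t-z')\qquad\text{for all }0<z'\le c_t .
\end{equation}

Let $R$ be the run of buyer $(h,t)$, and let $t'$ be its last position in tooth $h$. For all integers $\ell\ge t$, put $\hat c_\ell=c_t(t/\ell)^a$. Then $c_\ell=\hat c_\ell$ for $t\le\ell\le t'$. Since $f$ is nondecreasing and $\ln(\hat c_\ell/\hat c_{\ell+1})\le a/t$, inequality \eqref{eq:near} gives
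\[
\sum_{\ell=t}^{t'}b_\ell\ge\sum_{\ell=t}^{t'}f(\hat c_\ell)\ge\frac ta\int_{\hat c_{t'+1}}^{c_t}f(u)\,\frac{du}u\ge e^{4/a}\,\frac ta\,(c_t-\hat c_{t'+1}).
\]
On the other hand, $\sum_{j\ge\ell}\hat c_j=P_\ell\hat c_\ell$ and $P_\ell$ is increasing, so
\[
\sum_{\ell=t}^{t'}c_\ell=P_tc_t-P_{t'+1}\hat c_{t'+1}\le P_t\,(c_t-\hat c_{t'+1})\le e^{3/a}\,\frac ta\,(c_t-\hat c_{t'+1}).
\]
The last step uses $(a/t)P_t\le1/a+a/(a-1)\le1+3/a$. Together, the two bounds give
\begin{equation}\label{eq:surplus}
\sum_{\ell=t}^{t'}(b_\ell-c_\ell)\ge\frac1a\sum_{\ell=t}^{t'}c_\ell>0 .
\end{equation}

By Lemma~\ref{lem:run}, $R$ must continue into tooth $h+1$. Hence $t'=N$ and $C_{h+1}=Nc_N$. By \eqref{eq:tail}, the members of $R$ beyond tooth $h$ have total cost at most $4aC_{h+1}$. Lemma~\ref{lem:run} and \eqref{eq:surplus} then give
\[
4a^2C_{h+1}\ge\sum_{\ell=t}^Nc_\ell\ge\int_t^Nc_t\,(t/u)^a\,du=\frac{tc_t-C_{h+1}}{a-1}.
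\]
So $tc_t\le4a^3C_{h+1}$. Put $\theta=t/N$. Then $tc_t=Nc_t\theta$ and $C_{h+1}=Nc_t\theta^a$, so $\theta^{a-1}\ge1/(4a^3)$. Therefore $\theta^a\ge\theta^{2(a-1)}\ge1/(16a^6)$, and $C_{h+1}\ge Nz/(16a^6)$.
\end{proof}

\subsection{Counting the levels}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For each tooth $h$, let $\zeta_h$ be the largest barrier that is at most $C_h$, and let $\beta_h=f(\zeta_h)$. By \eqref{eq:barrier}, $\beta_h/\mu$ is a barrier, and $\zeta_h$ equals either $\beta_h/\mu$ or $C_h$.

In both cases $\zeta_h\ge\beta_h/(4a)$. In the first case this holds because $\mu\le4a$. In the second, $\beta_h=f(C_h)\le b_{h,T}\le4aC_h$, by Lemma~\ref{lem:run} and \eqref{eq:tail}.

For $h\le k$, Lemma~\ref{lem:climb} now yields
\[
C_{h+1}\ge\frac{N\beta_h}{64a^7}\ge s^k\beta_h>rs^{k-1}\beta_h .
\]
Lemma~\ref{lem:gap} with $X=C_{h+1}$ gives $\zeta_{h+1}>\beta_h/\mu$. By \eqref{eq:barrier}, $\beta_{h+1}\ge\mu\zeta_{h+1}>\beta_h$. So $\beta_1<\dots<\beta_{k+1}$ are $k+1$ distinct levels, a contradiction.
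\end{proof}

\section{Max-Min Allocations and Computation}\label{sec:maxmin}

\subsection{The Rawlsian objective}

An allocation maximizes $\min_iv_i(x_i)$ if and only if it is Pareto optimal and gives all agents the same value \cite[Lemma 4.2]{AFFM21}. For such a target, the loss of $x$ is the optimal minimum value divided by $\min_iv_i(x_i)$.

In the market of Section~\ref{sec:lower}, divide each agent's valuation by her target value. This changes neither the equilibria nor their loss, and it turns the target into a max-min allocation. We conclude:

\begin{theorem}
The bounds of Theorem~\ref{thm:main} also hold for the worst-case ratio between the max-min value and the best minimum value attained by an equilibrium with $k$ classes.
\end{theorem}

\subsection{Assigning agents to classes}

A list $B$ of $k$ positive budgets allows $k^n$ assignments. The best one can be found greedily:
\begin{enumerate}
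\item Give every agent the lowest budget in $B$.
\item Compute $u(b)$, and choose an agent $i$ maximizing $\tau_i/u_i(b)$.
\item If $b_i<\max B$, promote $i$ to the next budget in $B$ and return to step 2. Otherwise, output the vector with the smallest loss seen.
\end{enumerate}
The analysis rests on a known monotonicity property of linear markets (see \cite{JV10}), which we prove for convenience.

\begin{lemma}\label{lem:monotone}
If $b'\ge b>0$, then $u_i(b')/b'_i\le u_i(b)/b_i$ for every $i$.
\end{lemma}

\begin{proof}
Let $p$ and $p'$ be the Fisher prices. As $u_i(b)/b_i=\max_jv_{i,j}/p_j$, it suffices to show $p'\ge p$. Otherwise, let $S$ be the set of items minimizing $p'_j/p_j$, where the minimum is below $1$. An agent who buys from $S$ at prices $p$ buys only from $S$ at prices $p'$. The total spending on $S$ therefore does not drop, although its total price does. This is a contradiction.
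\end{proof}

\begin{theorem}\label{thm:greedy}
The greedy algorithm finds a vector in $B^n$ whose Fisher equilibrium has minimum loss. It computes at most $n(k-1)+1$ Fisher equilibria, and so runs in polynomial time on rational input.
\end{theorem}

\begin{proof}
Let $b^\circ$ be optimal. Initially $b\le b^\circ$. Suppose that $b\le b^\circ$ and that $b$ is not optimal. The chosen agent $i$ then has $u_i(b^\circ)>u_i(b)$, so $b_i<b^\circ_i$ by Lemma~\ref{lem:monotone}. She is therefore promoted, and $b\le b^\circ$ still holds. Hence an optimal vector is visited. There are at most $n(k-1)$ promotions, and each equilibrium can be computed in polynomial time \cite{DPSV08}.
\end{proof}

The algorithm also gives a bound that is useful for small $k$.

\begin{proposition}\label{prop:small}
For all $n$ and $k$, \ $\Lambda(n,k)\le n^{1/k}+1$.
\end{proposition}

\begin{proof}
Run the algorithm with $s=n^{1/k}+1$ and $B=\{1,s,\dots,s^{k-1}\}$, and suppose that every visited vector has loss above $s$. By Lemma~\ref{lem:monotone}, a promotion multiplies the promoted agent's value by at most $s$ and raises no other value. So every agent who has been promoted satisfies $\tau_i/u_i(b)>1$ from then on.

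At termination, consider $\sum_ib_i(\tau_i/u_i(b)-1)$. The chosen agent contributes more than $s^{k-1}(s-1)\ge n$. Other promoted agents contribute positive amounts, and each remaining agent contributes at least $-1$. The sum is positive, contradicting \eqref{eq:pf}.
\end{proof}

\section{Social Welfare}\label{sec:welfare}

If only the total value $\sum_iv_i(x_i)$ matters, the dependence on $n$ drops from polynomial to logarithmic.

\begin{theorem}\label{thm:welfare}
For $k\ge2$, the worst-case ratio, over $n$-agent markets, between the maximum social welfare and the best welfare of an equilibrium with $k$ classes is $\Theta(1+(\log n)/k)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\tau$ be the values in a welfare maximizing allocation, scaled to sum to $1$. By \eqref{eq:pf} and the inequality $u_i+b_i\tau_i/u_i\ge2\sqrt{b_i\tau_i}$,
\[
\sum_iu_i(b)\ge\sum_i\bigl(2\sqrt{b_i\tau_i}-b_i\bigr).
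\]
Let $L=\lceil\log_2(2n)\rceil$. For $0\le\ell<L$, group the agents with $\tau_i\in(2^{-\ell-1},2^{-\ell}]$. These groups hold at least half the welfare. Choose the $\min\{k-1,L\}$ groups of largest total value. Give the members of a chosen group $\ell$ the budget $2^{-\ell-1}$, and give all other agents a tiny budget $\eta$. A chosen agent contributes at least $b_i\ge\tau_i/2$ to the right side above. So the welfare is at least $\frac14\min\{1,(k-1)/L\}-n\eta$.

\emph{Lower bound.} Take the largest complete $4$-ary tree with at most $n$ nodes, and let $H$ be its height. Each node is both an agent and an item, and a node $i$ at depth $\ell$ has size $w_i=2^{-\ell}$. We count a node as its own ancestor. Agent $i$ values item $j$ at $w_iw_j$ if $j$ is an ancestor of $i$, and at $\eta w_iw_j$ otherwise. Any remaining agents value every item at $\eta$. The maximum welfare is at least $\sum_iw_i^2=H+1=\Omega(\log n)$. It suffices to show that, in any competitive equilibrium, the tree agents with a given budget $\beta$ have total value at most $63+O(\eta)$. Here the $O(\eta)$ term depends only on $n$ and $\eta$.

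Let $S$ be this set of agents. For every node $j$, let $z_j$ be the maximum of $v_j(x')/w_j$ over bundles $x'\in[0,1]^m$ of price at most $\beta$. An agent $i\in S$ has value $w_iz_i$. The function $v_j/w_j$ grows pointwise as $j$ moves down the tree, so $z_j$ is nondecreasing down the tree. Hence $\xi_j=z_j/w_j$ at least doubles at each step down.

Call $j$ \emph{large} if $\xi_j\le4$. The ancestors of $i$ that are not large have sizes that are distinct powers of two below $z_i/4$. These sum to at most $z_i/2$. Therefore
\[
\sum_{i\in S}w_iz_i\le2\sum_{j\text{ large}}\ \sum_{\substack{i\in S:\\ j\text{ ancestor of }i}}w_i\,x_{i,j}w_j+O(\eta).
\]
Fix $j$. Every $i\in S$ has $x_{i,j}w_j\le z_j$, since her share of item $j$ costs at most $\beta$. So the members of $S$ that lie $\ell$ levels below $j$ satisfy
\[
\sum_ix_{i,j}w_j\le\min\{w_j,4^\ell z_j\}\le w_j(4^\ell\xi_j)^{1/4}.
\]
Each of them has $w_i=2^{-\ell}w_j$. The inner sum for $j$ is thus at most $w_j^2\xi_j^{1/4}\sum_{\ell\ge0}2^{-\ell/2}\le3.5\,w_j^2\xi_j^{1/4}$.

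Finally, $w_j^2$ is the probability that a uniformly random root-to-leaf path contains $j$. On any such path, $\sum_{j\text{ large}}\xi_j^{1/4}\le\sqrt2/(1-2^{-1/4})<9$. The total is at most $2\cdot3.5\cdot9+O(\eta)=63+O(\eta)$.
\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}

We have determined the cost of limiting a token market to $k$ budgets. For individual guarantees it is $\Theta(n^{1/k})$, with an exact leading constant when $k\to\infty$. For social welfare and $k\ge2$ it is $\Theta(1+(\log n)/k)$.

Our bounds do not determine the leading constant for a fixed $k\ge2$. For $k=2$, the toy example and Proposition~\ref{prop:small} place $\Lambda(n,2)/\sqrt n$ between $1/3-o(1)$ and $1+o(1)$. What is its limit, if it exists?

Theorem~\ref{thm:greedy} takes the list of budgets as given. We do not know the complexity of choosing the best list for a given market when $k$ is part of the input.

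The max-min lower bound uses valuations on different scales. It would be interesting to find the right bound when all agents have the same value for the set of all items.

Lastly, Section~\ref{sec:upper} uses only the convexity and compactness of $U$ and inequality \eqref{eq:pf}. These persist for continuous, monotone, concave, nonzero valuations that are homogeneous of degree one \cite{Eis61}, so the upper bound extends to that class. We leave open what happens without homogeneity, where the mix of items that an agent buys may depend on her budget.

\end{document}
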